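# One Arm per Cell: Sharp Regret Bounds for Gaussian Process Bandits without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

A simple way to optimize a function drawn from a Gaussian process is to cut the space of arms into $T$ cells and play one arm in each. The known regret bound for this strategy has two terms: the expected fluctuation inside one cell, and a term with a factor $\sqrt{\log T}$ that pays for the number of cells. We ask whether the second term can be avoided by choosing where in each cell to play, and we prove that it can. For every continuous Gaussian process and every covering, some choice of one arm per cell has regret at most the largest Gaussian width of a cell plus 14 times the largest diameter. The bound depends neither on the number of cells nor on the mean, and the coefficient of the width is optimal. For $\alpha$-Hölder covariances on $[0,1]^D$ we show that the minimax regret without feedback has exact order $T^{-\alpha/(2D)}$, and that greedy multi-point expected improvement attains it. Every design that ignores the kernel loses a factor $\sqrt{\log T}$.

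## 1 INTRODUCTION

Gaussian process (GP) priors are a standard model for bandit problems in which the arms form a continuum and each evaluation is expensive (Jones et al., 1998; Srinivas et al., 2010; Bull, 2011; de Freitas et al., 2012). Most of the theory assumes that a reward is seen before the next arm is chosen, or that the rewards arrive in several batches (Desautels et al., 2012; Li and Scarlett, 2022). We are mainly interested in a player who must choose all the arms at once.

As an example, think of a laboratory that can prepare $T$ formulations of a material, age them together for a year, and keep the best. The arms are the compositions, and a kernel describes how durability is expected to vary between them. The obvious plan is to divide the compositions into $T$ small cells and test the centre of each.

Grünewälder et al. (2010) analysed this plan for noise-free rewards and Hölder continuous kernels, and used it to bound the regret of the optimal sequential strategy. They control each cell by the Dudley integral and then take a maximum over the cells, which costs a factor $\sqrt{\log T}$. Wüthrich et al. (2021) improved the dependence on the Hölder constant for sequential players, with a bound that retains this factor. It also appears in the bound of Borovkov et al. (2017) for discretized Gaussian maxima, who suggest that it may be superfluous. For Brownian motion it is indeed absent (Ritter, 1990).

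Is the logarithm the price of playing without feedback, or only the price of playing the centres? The difficulty is that the cell containing the maximum is not a typical cell. It has won a competition among $T$ cells, and the process may vary $\sqrt{\log T}$ times more inside it than usual. Tail bounds on increments cannot tell us in which direction this variation will go.

We show that the direction is predictable. The rewards outside a cell form a threshold that the cell has to beat, and this threshold is a convex function of the underlying Gaussian variables. Against such a threshold, one well-chosen arm with a small bonus is worth as much as the whole cell. The proof combines log-concavity with an extension of an inequality of McMullen (1991) and Vitale (1996).

## 2 MAIN RESULTS

Let $r$ be a continuous GP with mean $\mu$ on a compact space $X$. For a cell $K\subseteq X$, let $w(K)=\mathbb E\sup_K(r-\mu)$ be its Gaussian width and $\delta(K)$ its diameter in the canonical metric. Let $K_1,\dots,K_T$ cover $X$. If $\mu=0$, the usual argument bounds the regret of arbitrary arms $x_j\in K_j$ by
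$$\max_j w(K_j)+\sqrt{2\log T}\,\max_j\delta(K_j).$$
Our first result (Theorem 4.1) is that, for any mean, there are arms $x_j\in K_j$ with
$$\mathbb E\Big\{\sup_{x\in X}r(x)-\max_j r(x_j)\Big\}\le\max_j\big\{w(K_j)+14\,\delta(K_j)\big\}.\tag{1}$$
These arms depend on the prior and on no observation.

The second result concerns kernels on $[0,1]^D$ that are Hölder continuous with exponent $\alpha$ and constant $L_k$. With $\tilde T=\lfloor T^{1/D}\rfloor$, inequality (1) gives a fixed design with regret at most
$$60\sqrt{\frac{DL_k}{\alpha\tilde T^\alpha}}.$$
This removes both the logarithm and the Lipschitz assumption on the mean from the bound of Grünewälder et al. (2010). Adding arms greedily by expected improvement gives the same order for all $T$ simultaneously, under any fixed schedule of feedback (Theorem 4.7).

Two lower bounds (Theorem 4.8) then determine the order in $T$ of the worst-case regret without feedback, for every $D$ and every $0<\alpha\le2$.

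| Design | Minimax regret |
|---|---|
| chosen without the kernel (such as a grid or random search) | $T^{-\alpha/(2D)}\sqrt{\log T}$ |
| chosen knowing the prior | $T^{-\alpha/(2D)}$ |

In particular, the logarithm of Borovkov et al. (2017) is necessary in a bound for equispaced nodes that holds uniformly over their class. It disappears when each node may move within its own interval.

The work closest to (1) is on the sparsification of Gaussian suprema (De et al., 2024; Nadimpalli, 2026). There $\sup r$ is approximated, as a random variable, by $\max_j\{r(x_j)+c_j\}$ with suitable shifts $c_j$. Nadimpalli also avoids a union bound, using the convexity of the event that a given point wins together with the Brascamp–Lieb inequality. The points $x_j$ there form an arbitrary net, and the shifts can be of order $\delta\sqrt{\log T}$ (see Example 6 of that paper). A player does not collect the shifts, so our problem is to choose points for which small shifts suffice.

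## 3 BACKGROUND

We write $s_+=\max(s,0)$ and $s_-=\max(-s,0)$. The letter $g$ denotes a standard normal vector in $\mathbb R^N$, and $|\cdot|$ is the Euclidean norm.

### 3.1 GAUSSIAN PROCESSES

Throughout, $X$ is a compact metric space and $r$ is a GP on $X$ with continuous paths, mean $\mu$ and covariance $k$. Then $\mathbb E\sup_X|r|<\infty$, and $x\mapsto r(x)$ is continuous in $L^1$. The canonical metric is $d(x,y)=\sqrt{\mathbb V\mathrm{ar}(r(x)-r(y))}$.

#### 3.1.1 Width and Metric Entropy

A *cell* is a nonempty compact subset of $X$. For a cell $K$ put
$$\omega(K)=w(K)+14\,\delta(K),\qquad \delta(K)=\sup_{x,y\in K}d(x,y).$$
Since $w(\{x,y\})=d(x,y)/\sqrt{2\pi}$, we always have $\omega(K)\le37\,w(K)$. Let $\mathcal N(\varepsilon,K)$ be the $\varepsilon$-packing number of $(K,d)$. The bound of Dudley (1967), with the constant of Massart (2007, Th. 3.18), reads
$$w(K)\le12\int_0^{\delta(K)}\sqrt{\log\mathcal N(\varepsilon,K)}\,d\varepsilon.\tag{2}$$

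#### 3.1.2 Inequalities

We use the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave. We also use the Prékopa–Leindler inequality, in the Gaussian form exploited by Maurey (1991).

**Lemma 3.1** *Let $f_0,f_1,h\ge0$ be measurable, with $f_0(y)f_1(z)\le e^{|y-z|^2/4}\,h\big(\frac{y+z}2\big)^2$ for all $y,z\in\mathbb R^N$. Then $\mathbb Ef_0(g)\,\mathbb Ef_1(g)\le(\mathbb Eh(g))^2$.*

The next statement is due to Brascamp and Lieb (1976). It includes the Gaussian Poincaré inequality.

**Lemma 3.2** *If a probability measure has a log-concave density with respect to the law of $g$, then every 1-Lipschitz function has variance at most 1 under it.*

#### 3.1.3 The Posterior Process

Suppose that finitely many rewards have been observed, each at an arm determined by previously observed rewards. Conditionally on these observations, $r$ is again a continuous GP, and its canonical metric is at most $d$. Hence conditioning does not increase $\delta(K)$. By the Sudakov–Fernique comparison theorem, it does not increase $w(K)$ either.

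## 4 THE BANDIT GAME WITH LIMITED FEEDBACK

Our general results need no assumption beyond those of Section 3.1. For rates we use the covariance condition of Grünewälder et al. (2010).

**(H)** $X=[0,1]^D$ and, for some $L_k>0$ and $0<\alpha\le2$, we have $|k(x,x)-k(x,y)|\le L_k\|x-y\|_\infty^\alpha$ for all $x,y\in X$.

The upper bounds use only the consequence $d^2(x,y)\le2L_k\|x-y\|_\infty^\alpha$. They therefore also cover fractional Brownian motion of any index.

### 4.1 GAME DEFINITION

Fix sets $O_1\subseteq O_2\subseteq\cdots$ with $O_t\subseteq\{1,\dots,t\}$. For $t=1,\dots,T$:

- the player picks an arm $\hat x_t\in X$;
- the rewards $r(\hat x_s)$ with $s\in O_t$ are revealed.

Write $M_t=\max_{s\le t}r(\hat x_s)$. The regret is
$$R_T=\mathbb E\Big\{\sup_{x\in X}r(x)-M_T\Big\}.$$
Taking $O_t=\{1,\dots,t\}$ gives the sequential game. Taking $O_t=\emptyset$ gives the game without feedback, in which a strategy is called a *design*. An upper bound for a design also bounds the optimal regret under every other schedule.

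### 4.2 GUARANTEE ON THE PERFORMANCE OF THE BEST DESIGN

**Theorem 4.1** *Let the cells $K_1,\dots,K_T$ cover $X$. There are arms $x_j\in K_j$ such that*
$$\mathbb E\sup_{x\in X}r(x)\le\mathbb E\max_{j\le T}\big\{r(x_j)+\omega(K_j)\big\}.$$
*In particular, (1) holds.*

The coefficient 1 of the width cannot be lowered for any $T$, whatever constant replaces 14. To see this, take disjoint cells of $m$ arms each, with all rewards independent and standard normal. The diameters equal $\sqrt2$. As $m\to\infty$, the widths and the regret of every design are both asymptotic to $\sqrt{2\log m}$.

We will replace the cells by single arms, one cell at a time. Call a random variable $M$ a *threshold* if it is an $L^1$ limit of maxima of finitely many variables that are jointly Gaussian with $r$. Constants count as Gaussian. Each replacement is justified by the following inequality.

**Theorem 4.2** *For every cell $K$ and every threshold $M$,*
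$$\mathbb E\Big(\sup_{x\in K}r(x)-M-\omega(K)\Big)_+\le\max_{x\in K}\mathbb E\big(r(x)-M\big)_+.$$

PROOF OF THEOREM 4.1. If $T=1$, take a maximizer of $\mu$. Otherwise, suppose that $x_1,\dots,x_{j-1}$ have been chosen. Let $M$ be the maximum of the variables $r(x_i)+\omega(K_i)$ for $i<j$ and $\sup_{K_i}r$ for $i>j$. Apply Theorem 4.2 to $K_j$ and the threshold $M-\omega(K_j)$, and add $\mathbb EM$ to both sides. This gives $x_j\in K_j$ with
$$\mathbb E\max\Big(M,\sup_{K_j}r\Big)\le\mathbb E\max\big(M,\,r(x_j)+\omega(K_j)\big).$$
The right side at step $j$ is the left side at step $j+1$, so these $T$ inequalities prove the claim. □

PROOF OF THEOREM 4.2. Both sides are continuous in $M\in L^1$, and $\omega$ is increasing in $K$. By approximation we may therefore assume that $K$ is finite and that $M$ is a finite maximum. The case $\delta(K)=0$ is trivial, so we rescale to $\delta(K)=1$. We can then write
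$$r(x)=\mu(x)+\langle v_x,g\rangle,\qquad |v_x-v_y|\le1,$$
with $M$ a maximum of finitely many affine functions of $g$. Each $Y_x=r(x)-M$ is a concave function of $g$.

Let $w=w(K)$ and take any $\eta>\max_x\mathbb E(Y_x)_+$. Keeping $M$ fixed, raise each $\mu(x)$ until
$$\mathbb E(Y_x)_+=\eta\quad\text{for all }x\in K.\tag{3}$$
This leaves $\omega(K)$ unchanged and can only increase the left side of the theorem. It thus suffices to prove, under (3), that
$$\mathbb E\Big(\max_{x\in K}Y_x-w-14\Big)_+\le\eta.\tag{4}$$

We first record the tails of a single arm. Define
$$F_x(s)=\mathbb P(Y_x>s),\qquad G_x(s)=\int_s^\infty F_x(y)\,dy,\qquad\theta_x=F_x(0)/\eta.$$
For all real $s$,
$$G_x(s)\le\eta e^{-\theta_xs},\qquad F_x(s)\le\theta_x\eta\,e^{1-\theta_xs},\qquad F_x(s)\le\theta_x\eta\,e^{\theta_xs_-}.\tag{5}$$
Indeed, $F_x$ and $G_x$ are log-concave by Prékopa's theorem. As $\eta>0$, the function $F_x$ is positive, and hence continuous, near 0. The first inequality is then the tangent bound for $\log G_x$ at 0. The second follows from $F_x(s)/\theta_x\le G_x(s-1/\theta_x)$. The third is clear for $s\ge0$. For $s<0$, log-concavity gives $F_x(s+y)/F_x(s)\ge F_x(y)/F_x(0)$ for $y\ge0$. Integrating in $y$ yields $F_x(s)\le\theta_xG_x(s)$, and the first inequality applies.

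Now fix a subset $J\subseteq K$ and a reference arm $o\in J$. Put $\theta=\theta_o$ and $\xi_x=r(x)-r(o)$, which is a 1-Lipschitz affine function of $g$. The sets $B_u=\{Y_o>u\}\subseteq\mathbb R^N$ are open and convex. By Fubini's theorem,
$$\mathbb E\Big(\max_{x\in J}Y_x-w-14\Big)_+=\int_{\mathbb R}p(u)\,du,\tag{6}$$
where
$$p(u)=\mathbb P\Big(Y_o>u,\ \ u+\max_{x\in J}\xi_x>w+14\Big).$$
Large values of $u$ are handled by (5):
$$\int_{14}^\infty p(u)\,du\le G_o(14)\le\eta e^{-14\theta}.\tag{7}$$

For the other values we need three propositions. The first reduces a maximum to single arms. For $B=\mathbb R^N$ and $f_i(y)=\langle a_i,y\rangle-|a_i|^2/2$, it is the bound of McMullen (1991) and Vitale (1996) on the Wills functional. Our proof runs the smooth-maximum proof of the Sudakov–Fernique theorem (Chatterjee, 2005) along the heat flow, in the spirit of Borell (2000).

**Proposition 4.3** *Let $B\subseteq\mathbb R^N$ be nonempty, open and convex, and let $f_1,\dots,f_n$ be affine functions with gradients $a_1,\dots,a_n$. Then*
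$$\log\mathbb E\big[\mathbb 1_B(g)\,e^{\max_if_i(g)}\big]\le\mathbb E\max_i\Big\{\langle a_i,g\rangle+\log\mathbb E\big[\mathbb 1_B(g)\,e^{f_i(g)}\big]\Big\}.$$

PROOF. For $\tau>0$ and $y\in\mathbb R^N$ let
$$V_i(\tau,y)=\log\mathbb E\big[(\mathbb 1_Be^{f_i})(y+\sqrt\tau g)\big],\qquad W(\tau,y)=\log\mathbb P(y+\sqrt\tau g\in B).$$
These functions are smooth, and $2\partial_\tau V_i=\Delta V_i+|\nabla V_i|^2$. Completing the square gives
$$V_i(\tau,y)=f_i(y)+\tau|a_i|^2/2+W(\tau,y+\tau a_i).\tag{8}$$
In the variable $y$, the function $W$ is concave by Prékopa's theorem. The function $W+|y|^2/(2\tau)$ is convex, being the logarithm of a Laplace transform. So the map $a\mapsto a+\nabla W(\tau,y+\tau a)$ has a symmetric Jacobian between 0 and the identity. The gradients $b_i=\nabla V_i(\tau,y)$ therefore satisfy
$$|b_i-b_j|\le|a_i-a_j|.\tag{9}$$

Fix $\beta>0$ and define, for $z\in\mathbb R^n$,
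$$S_\tau(z)=\frac1\beta\,\mathbb E\log\sum_i\exp\big(\beta z_i+\beta\sqrt\tau\langle a_i,g\rangle\big).$$
The derivatives $\pi_i=\partial_iS_\tau$ form a probability vector, and $c_{ij}=-\partial_i\partial_jS_\tau\ge0$ for $i\ne j$. The rows of the Hessian sum to zero, so for any vectors $h_i$,
$$\sum_{i,j}\partial_i\partial_jS_\tau\,\langle h_i,h_j\rangle=\sum_{i<j}c_{ij}|h_i-h_j|^2.$$
In particular, Gaussian integration by parts gives $2\partial_\tau S_\tau=\sum_{i<j}c_{ij}|a_i-a_j|^2$. For $U(\tau,y)=S_\tau(V_1(\tau,y),\dots,V_n(\tau,y))$ the chain rule now yields
$$2\partial_\tau U-\Delta U-|\nabla U|^2=\sum_{i<j}c_{ij}\big(|a_i-a_j|^2-|b_i-b_j|^2\big)+\sum_i\pi_i|b_i|^2-\Big|\sum_i\pi_ib_i\Big|^2.$$
This is nonnegative by (9) and Jensen's inequality.

Let $(g_t)$ be a standard Brownian motion in $\mathbb R^N$. By Itô's formula, $\exp U(1-t,g_t)$ is a nonnegative local supermartingale on $[0,1)$. Its expectation is thus at most $\exp U(1,0)$. We have $U\ge\max_iV_i$. On the event $g_1\in B$, formula (8) shows that $V_i(1-t,g_t)\to f_i(g_1)$ as $t\to1$. Fatou's lemma therefore bounds the left side of the proposition by $U(1,0)$, which tends to the right side as $\beta\to\infty$. □

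In the next two proofs we assume that $B_u$ is nonempty, since otherwise $p(u)=0$.

**Proposition 4.4** *For every $u\le14$,*
$$p(u)\le\theta\eta\,\exp\big(\theta u_--(14-u)^2/4\big).$$

PROOF. Take expectations in $(Y_x)_+\ge(Y_o+\xi_x)\mathbb 1_{B_0}$ and use (3). This gives $\mathbb E[\xi_x\mathbb 1_{B_0}]\le0$: when $o$ beats the threshold, no other arm is better on average. For $\lambda\ge0$, Jensen's inequality then gives
$$\mathbb E[\mathbb 1_{B_0}e^{-\lambda\xi_x}]\ge F_o(0)=\theta\eta.$$
Apply Lemma 3.1 with
$$f_0=\mathbb 1_{B_u}e^{\lambda\xi_x},\qquad f_1=\mathbb 1_{B_0}e^{-\lambda\xi_x},\qquad h=e^{\lambda^2/2}\,\mathbb 1_{B_{u/2}}.$$
Its hypothesis holds because $Y_o$ is concave and $\lambda|y-z|\le\lambda^2+|y-z|^2/4$. With the third bound in (5), we obtain
$$\mathbb E[\mathbb 1_{B_u}e^{\lambda\xi_x}]\le\frac{e^{\lambda^2}F_o(u/2)^2}{\theta\eta}\le\theta\eta\,e^{\lambda^2+\theta u_-}.$$
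Since $\mathbb E\max_{x\in J}\langle v_x-v_o,g\rangle\le w$, Proposition 4.3 gives
$$\mathbb E\big[\mathbb 1_{B_u}e^{\lambda\max_{x\in J}\xi_x}\big]\le\theta\eta\,e^{\lambda w+\lambda^2+\theta u_-}.$$
Markov's inequality with $\lambda=(14-u)/2$ finishes the proof. □

For large $\theta$ this bound is poor when $u$ is near $-2\theta$. In that range we use the tail of each arm in place of the tail of $o$.

**Proposition 4.5** *If $\theta\le\theta_x\le2\theta$ for all $x\in J$, then $p(u)\le8\theta\eta\,e^{-9\theta}$ for every real $u$.*

PROOF. For $x\in J$ let $\Psi_x=\mathbb E[\mathbb 1_{B_u}e^{\theta_x(u+\xi_x)}]$. Consider the probability measure with density $\mathbb 1_{B_u}e^{\theta_x(u+\xi_x)}/\Psi_x$ with respect to the law of $g$. Under it, $u+\xi_x$ has some mean $b$ and, by Lemma 3.2, variance at most 1. So it lies in $(b-2,b+2)$ with probability at least $3/4$. On $B_u$ we have $Y_x>u+\xi_x$. Hence, by the second bound in (5),
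$$\tfrac34\Psi_x\le e^{\theta_x(b+2)}F_x(b-2)\le\theta_x\eta\,e^{1+4\theta_x}.$$
As $8e/3<8$, it follows that $\Psi_x\le8\theta\eta\,e^{4\theta_x}$.

Apply Proposition 4.3 to $B_u$ and the functions $f_x=\theta_x(u+\xi_x-w-14)$, $x\in J$. Their maximum is positive on the event defining $p(u)$, so
$$p(u)\le8\theta\eta\,\exp\Big(\mathbb E\max_{x\in J}\theta_x\big(\langle v_x-v_o,g\rangle-w-10\big)\Big).$$
The variable $\zeta=\max_{x\in K}\langle v_x-v_o,g\rangle-w$ has mean 0 and variance at most 1. The maximum in the last display is at most $\theta(\zeta-10)+\theta(\zeta-10)_+$. Its expectation is therefore at most $-10\theta+\theta\,\mathbb E|\zeta|\le-9\theta$. □

We can now prove (4). Suppose first that some arm $o$ has $\theta=\theta_o\le1/2$, and take $J=K$. By Proposition 4.4,
$$\int_{-\infty}^{14}p(u)\,du\le\theta\eta\int_0^\infty e^{(y-14)_+/2-y^2/4}\,dy\le\theta\eta\Big(\sqrt\pi+\int_{14}^\infty e^{-3y}\,dy\Big)\le1.8\,\theta\eta.$$
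By (6) and (7), the left side of (4) is at most $\eta(e^{-14\theta}+1.8\,\theta)$. The bracket is convex in $\theta$, equals 1 at 0, and is below 1 at $1/2$. So (4) holds in this case.

Suppose next that $\theta_x>1/2$ for all $x$. Choose $o$ with the smallest $\theta_o$, remove the group $J=\{x:\theta_x\le2\theta_o\}$, and repeat on the remaining arms. This partitions $K$ into groups $J_0,J_1,\dots$, and the reference arm of $J_i$ has $\theta\ge2^{i-1}$.

Consider one group. For $u\le-4\theta$ we have $u^2/4\ge\theta|u|$, so Proposition 4.4 gives $p(u)\le\theta\eta e^{-7|u|}$. This range contributes at most $\eta e^{-14\theta}$ to (6). Using Proposition 4.5 on $[-4\theta,14]$ and (7) beyond it, we bound (6) by $\eta\,\varphi(\theta)$, where
$$\varphi(\theta)=2e^{-14\theta}+8\theta(4\theta+14)e^{-9\theta}.$$
On $[1/2,\infty)$ this function is decreasing, and $\varphi(2\theta)\le4e^{-9\theta}\varphi(\theta)\le0.05\,\varphi(\theta)$. Also $\varphi(1/2)<0.72$. Summing over the groups bounds the left side of (4) by $0.72\,\eta/0.95<\eta$. This completes the proof of Theorem 4.2. □

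**Corollary 4.6** *Under (H), and for any continuous mean, there is a design with*
$$R_T\le60\sqrt{\frac{DL_k}{\alpha\tilde T^\alpha}}.$$

PROOF. Cover $X$ by $\tilde T^D\le T$ closed cubes of side $1/\tilde T$. Apply Theorem 4.1 with the bound on $\omega$ computed in Appendix A. □

### 4.3 GUARANTEE ON THE PERFORMANCE OF THE GREEDY STRATEGY

The design of Theorem 4.1 is defined through suprema over whole cells. A familiar rule gives the same rate. Let $\mathcal F_t$ be generated by the rewards revealed up to step $t$. The *greedy strategy* starts at a maximizer of $\mu$ and then plays, with ties broken measurably,
$$\hat x_{t+1}\in\operatorname*{argmax}_{x\in X}\mathrm{EI}_t(x),\qquad\mathrm{EI}_t(x)=\mathbb E\big[(r(x)-M_t)_+\,\big|\,\mathcal F_t\big].$$
With full feedback this is the expected improvement algorithm (Jones et al., 1998). Without feedback it is the greedy maximization (Wilson et al., 2018) of the multi-point criterion of Ginsbourger et al. (2008).

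Let $\omega_n$ be the infimum of $\max_j\omega(K_j)$ over all coverings of $X$ by $n$ cells, computed under the prior.

**Theorem 4.7** *For every feedback schedule and all $t,n\ge1$, the greedy strategy satisfies*
$$\mathbb E\Big[\sup_{x\in X}r(x)-M_t\,\Big|\,\mathcal F_t\Big]\le\omega_n+n\max_{x\in X}\mathrm{EI}_t(x).\tag{10}$$
*If $\omega_n\le An^{-\gamma}$ for all $n$, where $0<\gamma\le1$, then $R_T\le16AT^{-\gamma}$ for all $T$. Under (H) one may take $\gamma=\alpha/(2D)$ and $A=120\sqrt{DL_k/\alpha}$.*

PROOF. Fix a covering by $n$ cells and let $\bar\omega=\max_j\omega(K_j)$. Then
$$\sup_Xr-M_t\le\bar\omega+\sum_{j=1}^n\Big(\sup_{K_j}r-M_t-\bar\omega\Big)_+.$$
Given $\mathcal F_t$, the arms $\hat x_1,\dots,\hat x_t$ are known, so $M_t$ is a threshold for the posterior process. Theorem 4.2 and Section 3.1.3 give (10).

The rest is the usual recursion for greedy algorithms (Nemhauser et al., 1978). Since $R_t-R_{t+1}=\mathbb E\max_x\mathrm{EI}_t(x)$, inequality (10) implies
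$$R_{t+1}-\omega_n\le(1-1/n)(R_t-\omega_n).$$
Therefore $R_{4n}\le\omega_n+e^{-2}R_{2n}$. We also have $R_4\le R_1\le w(X)\le A$. As $1+4e^{-2}<2$, induction gives $R_{4n}\le2An^{-\gamma}$ whenever $n$ is a power of two. For $T\ge4$, take such an $n$ with $T/8<n\le T/4$. For $T<4$, use $R_T\le A$. The last claim follows from Appendix A and $\lfloor n^{1/D}\rfloor\ge n^{1/D}/2$. □

The proof of (10) does not use the greedy choice. For any deterministic strategy, it turns the practice of stopping when the expected improvement is small into a bound on the posterior regret.

### 4.4 LOWER BOUNDS

We now show that these rates cannot be improved without feedback, and that the design has to depend on the kernel. As in Grünewälder et al. (2010), the priors are built from Hölder bumps and depend on $T$.

**Theorem 4.8** *Let $D\ge1$ and $0<\alpha\le2$. There are $\kappa>0$ and $T_0$, depending only on $\alpha$ and $D$, such that the following holds for all $L_k>0$ and $T\ge T_0$.*

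*(a) There is a centred GP satisfying (H) for which every design has $R_T\ge\kappa\sqrt{L_k}\,T^{-\alpha/(2D)}$.*

*(b) For every design, deterministic or drawn independently of the rewards, there is a centred GP satisfying (H) for which $R_T\ge\kappa\sqrt{L_k\log T}\,T^{-\alpha/(2D)}$.*

PROOF. Distances are taken in the supremum norm, constants depend only on $\alpha$ and $D$, and all variables named $Z$ are independent and standard normal.

It suffices to construct centred continuous processes $\rho$ with
$$\mathbb E(\rho(x)-\rho(y))^2\le C\|x-y\|_\infty^\alpha.\tag{11}$$
Indeed, rescale $\rho$ so that $C=L_k$, and let $\sigma^2(x)$ be its variance. For $\Lambda\ge\sqrt2\max\sigma$, put
$$r(x)=\rho(x)+\sqrt{\Lambda^2-\sigma^2(x)}\,Z_0.$$
The square root is a 1-Lipschitz function of $\sigma(x)$, so $d^2(x,y)\le2L_k\|x-y\|_\infty^\alpha$. As $r$ has constant variance, $k(x,x)-k(x,y)=d^2(x,y)/2$, and (H) holds. Moreover $|r-\rho-\Lambda Z_0|\le|Z_0|\max\sigma^2/\Lambda$. Hence the regrets under $r$ tend to those under $\rho$ as $\Lambda\to\infty$, uniformly over designs.

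*Proof of (a).* We construct a process whose maximum has a random location and a clear margin over its competitors.

Let $\lambda_i=2^{i/(2D)}$. A box of height 0, called a leaf, is a cube of side 2. To form a box of height $i$, place two boxes of height $i-1$ side by side along coordinate $1+(i\bmod D)$, and surround them with a collar of width $\lambda_i$. Take a root box of height $m$, where $4T\le2^m<8T$. Its sides are at most
$$\sum_{i\le m}2\lambda_i2^{\lceil(m-i)/D\rceil}\le C'T^{1/D}.$$
For a box $Q$ of height $i$ let $\psi_Q(x)=\min\{\lambda_i,\operatorname{dist}(x,Q^c)\}$. Writing $P_+$ and $P_-$ for the two children of a box $P$, define on $\mathbb R^D$
$$\rho(x)=\sum_{P\text{ not a leaf}}\big(\psi_{P_+}(x)^{\alpha/2}-\psi_{P_-}(x)^{\alpha/2}\big)Z_P.$$

To check (11), let $\ell=\|x-y\|_\infty$. The left side of (11) is at most $2\sum_Q|\psi_Q(x)-\psi_Q(y)|^\alpha$. At most two boxes of each height contribute. The heights with $\lambda_i\le\ell$ thus give a geometric sum bounded by a multiple of $\ell^\alpha$. A box with $\lambda_i>\ell$ contributes only if $x$ or $y$ lies in the set $\{0<\psi_Q<\lambda_i\}$. These sets are pairwise disjoint, so there are at most two such boxes, each contributing at most $\ell^\alpha$. This proves (11).

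The *value* of a leaf is $\rho$ at its centre. Let $\Gamma$ be the difference between the two largest leaf values. Consider a box $P$ whose children have height $i$. Let $m_\pm$ be the best leaf value in $P_\pm$, and put $\Gamma_P=|m_+-m_-|$.

Condition on all variables except $Z_P$. This fixes $m_++m_-$ and the leaf values outside $P$, while $m_+-m_-$ equals $2\lambda_i^{\alpha/2}Z_P$ plus a constant. The event $\Gamma_P\le c$ therefore has conditional probability at most $c\lambda_i^{-\alpha/2}$. The best leaf lies in $P$ exactly when $\Gamma_P$ exceeds a fixed number, so these two events are conditionally negatively correlated. Hence
$$\mathbb P(\Gamma_P\le c,\ \text{best leaf in }P)\le c\,\lambda_i^{-\alpha/2}\,\mathbb P(\text{best leaf in }P).$$
Now $\Gamma=\Gamma_P$ for the smallest box $P$ containing the two best leaves. Summing over $P$ gives
$$\mathbb P(\Gamma\le c)\le c\sum_{i\ge0}\lambda_i^{-\alpha/2}\le\tfrac12$$
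for a suitable constant $c>0$.

By symmetry the best leaf is uniformly distributed, so a design meets its interior with probability at most $1/4$. Define the value of any box as the average of the values of its leaves. If $Q$ is the smallest non-root box whose interior contains $x$, then $\rho(x)$ lies between the values of $Q$ and of its parent. If there is no such box, $\rho(x)=0$, which is the value of the root. Every box other than the best leaf gives that leaf a weight of at most $1/2$ in its average. Hence $\rho\le\sup\rho-\Gamma/2$ outside the interior of the best leaf.

Every design therefore has regret at least $c/8$. Place the root inside $[0,s]^D$, with $s=C'T^{1/D}$, and pass to $s^{-\alpha/2}\rho(sx)$. This preserves (11) and proves (a).

*Proof of (b).* Here we put a narrow peak on each of many plateaus, with a height proportional to that of its plateau.

Let $l=\lceil T^{\alpha/(8D^2)}\rceil$, and cut $X$ into $n=l^D$ equal cubes $Q_j$. Cut the central cube of side $1/(2l)$ in each $Q_j$ into $m^D$ equal subcubes, where $m=\lceil(8T)^{1/D}/l\rceil$. Independently for each $j$, choose one of these subcubes $U_j$ uniformly. Given the $U_j$, the process
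$$\rho(x)=\sum_{j=1}^n\Big(\min\Big\{\frac1{4l},\operatorname{dist}(x,Q_j^c)\Big\}^{\alpha/2}+\operatorname{dist}(x,U_j^c)^{\alpha/2}\Big)Z_j$$
is Gaussian and satisfies (11) with $C=8$. The two terms in the bracket have maxima $a=(4l)^{-\alpha/2}$ and $b=(4lm)^{-\alpha/2}$. Here $b$ has order $T^{-\alpha/(2D)}$, while $a/n$ has order at least $T^{-\alpha/(4D)}$.

Let $j^*$ maximize $Z_j$, and let $\Gamma$ now be the gap between the two largest $Z_j$. We exclude three events.

- The design meets the interior of $U_{j^*}$. This has probability at most $1/8$, since $U_{j^*}$ is uniform among at least $8T$ subcubes.
- $\Gamma\le1/(4n)$. This requires some $Z_j$ to fall in an interval of length $1/(4n)$ determined by the others, so it has probability at most $1/8$.
- $Z_{j^*}<\sqrt{\log n}$. For large $T$ this has probability at most $1/4$.

Outside these events, and for large $T$, the design falls short of $\sup\rho=(a+b)Z_{j^*}$ by at least
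$$\min\{bZ_{j^*},\,a\Gamma\}\ge\min\Big\{b\sqrt{\log n},\,\frac a{4n}\Big\}=b\sqrt{\log n}.$$
The regret averaged over the $U_j$ is thus at least $\frac12b\sqrt{\log n}$. The same bound holds for some fixed choice of the $U_j$, which proves (b). □

For centred priors, part (b) matches the grid bound of Grünewälder et al. (2010, Th. 4.1). Together with part (a) and Corollary 4.6, this establishes the table of Section 2.

**Remark.** Corollary 4.6 fails for processes that merely have sub-Gaussian increments. Cut $X$ into $n=\lceil(2T)^{1/D}\rceil^D$ equal cubes, choose one cube $U$ uniformly, and let $\rho(x)=\pm\sqrt{\log n}\,\operatorname{dist}(x,U^c)^{\alpha/2}$ with an independent fair sign. Then
$$\mathbb E\exp\big((\rho(x)-\rho(y))^2/\|x-y\|_\infty^\alpha\big)\le3.$$
With probability at least $1/4$, the sign is positive and a given design misses the interior of $U$. Every design therefore has regret of order $T^{-\alpha/(2D)}\sqrt{\log T}$. No chaining argument based on increment tails alone can remove the logarithm.

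## 5 CONCLUSIONS AND FUTURE WORK

We have shown that one arm per cell recovers the expected supremum of a Gaussian process up to a constant times the width of a single cell, however many cells there are. For Hölder kernels this determines the minimax regret without feedback. Greedy expected improvement attains this rate, and knowledge of the kernel is worth exactly a factor of order $\sqrt{\log T}$.

We have not optimized the constant 14, and we do not know whether the diameter term in Theorem 4.1 is needed at all. Our lower bounds are worst-case statements about players without feedback, so faster rates are possible for particular kernels. Our results also do not decide whether equispaced nodes achieve the rate $T^{-\alpha/2}$ for fractional Brownian motion itself.

## A Dudley integral computation

Assume (H), let $K$ be a cube of side $h$, and put $\delta_0=\sqrt{2L_kh^\alpha}\ge\delta(K)$. For $0<s\le1$, cut each side of $K$ into $\lfloor s^{-2/\alpha}\rfloor+1\le2s^{-2/\alpha}$ equal parts. The resulting cubes have $d$-diameter less than $s\delta_0$, so $\mathcal N(s\delta_0,K)\le(2s^{-2/\alpha})^D$. By (2) and Jensen's inequality,
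$$w(K)\le12\,\delta_0\int_0^1\sqrt{D\Big(\log2+\frac2\alpha\log\frac1s\Big)}\,ds\le12\,\delta_0\sqrt{D\Big(\log2+\frac2\alpha\Big)}.$$
Since $\alpha\le2$, it follows that
$$\omega(K)\le\big(12\sqrt{2+2\log2}+14\sqrt2\big)\,\delta_0\sqrt{D/\alpha}\le60\sqrt{DL_kh^\alpha/\alpha}.$$
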